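# Nonequilibrium identification from coarse-grained observations: a complete classification of partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** When only clusters of microstates are observed, a driven Markovian system can produce the same signal as an equilibrium one. Wu and Jia [arXiv:2406.19586] gave a sufficient condition for detecting nonequilibrium from such a signal, and proved it necessary for three microstates in two clusters. Here we determine all partitions for which it is necessary, with any number of microstates and clusters. They form three infinite families, which include all ladder partitions and all systems with at most five microstates. For every other partition, some driven system passes the test although no equilibrium system with as many microstates reproduces its signal. We also derive two further nonequilibrium criteria. The second shows that, for large clusters, this failure persists against equilibrium models of unlimited size.

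*Introduction* — A single-molecule experiment seldom resolves the microstates of the molecule. A patch-clamp record, for example, tells whether an ion channel is open or closed, while each conductance level hides several conformations [1]. A basic task of thermodynamic inference is to decide from such a record whether the molecule is in equilibrium or in a nonequilibrium steady state (NESS) [2].

Any proposed test raises two questions. If it finds nothing, does an equilibrium explanation of the data exist? If there is no such explanation, which further feature of the data rules it out?

Of the earlier studies, some describe which generators produce the same signal [3–6], some test for detailed balance or time reversibility [7–10], and some bound the dissipation or the cost of detecting it [11–14]. Closest to the present work, Wu and Jia [15] extended the three-state criterion of Amann, Schmiedl, and Seifert [9] to arbitrary partitions. They answered the first question for three microstates in two clusters. Here we answer it for every partition, and we give two new criteria that address the second.

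*Model* — Consider a stationary, irreducible, continuous-time Markov chain with $N$ microstates, generator $Q=(q_{xy})$, and steady-state row vector $\pi$. It is in equilibrium if $\pi_xq_{xy}=\pi_yq_{yx}$ for all $x,y$. The microstates form $n\ge2$ observable clusters $A_1,\dots,A_n$ of sizes $d_1\ge\dots\ge d_n$. We call $(d_1,\dots,d_n)$ the *shape* of the partition.

Let $Q_{ij}$ and $\pi_{A_i}$ denote the blocks of $Q$ and $\pi$, and let $\mathbf 1$ be a column of ones. A record that visits $A_{i_0},\dots,A_{i_r}$ for durations $t_0,\dots,t_r$ has density
$$
\pi_{A_{i_0}}e^{t_0Q_{i_0i_0}}Q_{i_0i_1}e^{t_1Q_{i_1i_1}}\cdots e^{t_rQ_{i_ri_r}}\mathbf 1. \tag{1}
$$
An *equilibrium twin* of the system is a finite equilibrium system, with any transition diagram, whose record has the same law.

*Sufficient statistics* — We recall the construction of Ref. [15]. Call the system *regular* if each function $\pi_{A_i}e^{tQ_{ii}}\mathbf 1$ is a sum of $d_i$ distinct exponentials with nonzero amplitudes. This is the generic case, in which every mode is visible. There is then a block-diagonal matrix $\Phi$ that diagonalizes each $Q_{ii}$ and satisfies $\Phi\mathbf 1=\mathbf 1$. Set
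$$
\Lambda=\Phi Q\Phi^{-1},\qquad \alpha=\pi\Phi^{-1}.
$$
Eq. (1) is unchanged when $(\pi,Q)$ is replaced by $(\alpha,\Lambda)$. Conversely, its cases $r=0,1$ determine $(\alpha,\Lambda)$ up to the order of the modes. A twin needs at least $d_i$ microstates in cluster $i$. Hence an $N$-state twin is regular and has the same shape and the same $(\alpha,\Lambda)$.

Wu and Jia showed that in equilibrium $\alpha$ and $\Lambda$ are real and

(i) $\alpha_k>0$ for all $k$;

(ii) $\alpha_k\Lambda_{kl}=\alpha_l\Lambda_{lk}$ for all $k,l$.

We say that a regular system with these properties *passes*. Their criterion identifies a regular system as an NESS when it does not pass.

*Nonequilibrium identification* — We call the criterion *complete* for a shape if every passing system of that shape has an $N$-state equilibrium twin. This is the necessity property proved in Ref. [15] for the shape $(2,1)$. When it holds, no other analysis of the record can detect more. Our main result is the following.

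**Theorem 1.** *The criterion is complete if and only if one of the following holds:*

*(a) the shape is $(N-1,1)$;*

*(b) every cluster has at most two microstates;*

*(c) one cluster has three microstates, at most one has two, and all others have one.*

*For every other shape, there is a passing system with all transition rates positive that has no $N$-state equilibrium twin.*

The proof is in the End Matter. It starts from the matrix
$$
L=D^{1/2}\Lambda D^{-1/2},\qquad D=\operatorname{diag}(\alpha), \tag{2}
$$
which is symmetric for a passing system. Markovian models of the record correspond to invariant cones of $L$, a viewpoint taken from realization theory [16,17]. An equilibrium model requires cones with orthogonal edges (Appendix A). We construct such cones in cases (a)–(c) (Appendices B and C). We then show that they can fail to exist for the four minimal remaining shapes
$$
(4,1,1),\quad(4,2),\quad(3,3),\quad(3,2,2) \tag{3}
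$$
(Appendix D). Case (a) is essentially known, through the uncoupled canonical form [4] and symmetric realizations with one input and one output [18]. Cases (b) and (c) and the converse are the new content. We note two consequences.

1) The ladder model. A receptor with two hidden conformations and an observed ligand count has shape $(2,\dots,2)$. Whatever the number of binding sites, a regular system of this shape has a twin exactly when (i) and (ii) hold.

2) Small systems. The criterion is complete for all partitions with $N\le5$, and this bound is sharp. In particular, the four-state systems that escape detection in Fig. 2 of Ref. [15] escape every other test, whenever they are regular.

*Two further criteria* — Fix a cluster $A_i$. For $j,k\ne i$, let
$$
F_{jk}(t)=\pi_{A_j}Q_{ji}e^{tQ_{ii}}Q_{ik}\mathbf 1 .
$$
This is the observable flux of passages $A_j\to A_i\to A_k$, resolved by the time spent in $A_i$. In equilibrium it obeys two more conditions.

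(iii) (fastest-mode condition) Suppose the system is regular and $d_i\ge2$. Let $\lambda$ and $\lambda-\gamma$ be the two largest decay rates of $A_i$, and let $c$ be the amplitude of $e^{-\lambda t}$ in $F_{jk}$. Then
$$
\gamma F_{jk}(0)\,[c-F_{jk}(0)]_+^2\le F_{jj}(0)F_{kk}(0)\,[F_{jk}'(0)+\lambda F_{jk}(0)],
$$
where $[x]_+=\max(x,0)$.

(iv) (passage-time condition) For any number of microstates, and without regularity, if $F_{jk}(0)>0$ then
$$
F_{jk}(t)\ge m\,e^{t[F'_{jj}(0)+F'_{kk}(0)]/m},\qquad m=\frac{F_{jk}(0)^2}{F_{jj}(0)+F_{kk}(0)} .
$$

To prove them, put $W=\operatorname{diag}(\pi_{A_i})^{1/2}$, $M=WQ_{ii}W^{-1}$, and $b_j=WQ_{ij}\mathbf 1\ge0$. By detailed balance, $M$ is symmetric and negative semidefinite, and $F_{jk}(t)=b_j\cdot e^{tM}b_k$.

For (iii), let $\nu$ be a unit null vector of $M+\lambda I$. Then $M+\lambda I\succeq\gamma(I-\nu\nu^T)$. The off-diagonal entries of $M$ are nonnegative, so
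$$
F'_{jk}(0)+\lambda F_{jk}(0)\ge\gamma\sum_xb_j(x)b_k(x)(1-\nu_x^2)\ge\gamma F_{jk}(0)(1-\nu_z^2),
$$
where $z$ maximizes $\nu_z^2$. The matrix $\nu\nu^T-e_ze_z^T$ has norm $\sqrt{1-\nu_z^2}$. Therefore
$$
c=(b_j\cdot\nu)(b_k\cdot\nu)\le F_{jk}(0)+|b_j||b_k|\sqrt{1-\nu_z^2}.
$$
These two bounds give (iii).

For (iv), we quantify an argument of Simon [19] for positive semigroups. Let $h$ and $\bar h$ be the entrywise minimum and maximum of $b_j$ and $b_k$. Since $h\cdot\bar h=b_j\cdot b_k$ and $|\bar h|^2\le|b_j|^2+|b_k|^2$, we have $|h|^2\ge m$. Moreover,
$$
h_xh_y+\bar h_x\bar h_y\ge b_j(x)b_j(y)+b_k(x)b_k(y),
$$
with equality for $x=y$. As $\bar h\cdot M\bar h\le0$, this gives $h\cdot Mh\ge F'_{jj}(0)+F'_{kk}(0)$. Positivity of $e^{tM}$ and Jensen's inequality now give
$$
F_{jk}(t)\ge h\cdot e^{tM}h\ge|h|^2e^{t\,h\cdot Mh/|h|^2},
$$
which proves (iv).

As an example, take the clusters $\{1,2,3,4\}$, $\{5\}$, $\{6\}$ and
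$$
Q=\begin{pmatrix}
-18&0&9&0&9&0\\
0&-18&6&0&0&12\\
4&6&-12&2&0&0\\
0&0&0&-30&10&20\\
2&0&0&1&-3&0\\
0&6&0&2&0&-8
\end{pmatrix}. \tag{4}
$$
Here $\pi\propto(14,33,27,9,72,72)$. Indexed by the states 5 and 6, the passage fluxes through $A_1$ are
$$
F(t)=\frac{\pi_5}{6}\left[(23e^{-6t}+16e^{-24t}+75e^{-30t})\begin{pmatrix}1&2\\2&4\end{pmatrix}+54e^{-18t}\begin{pmatrix}1&-2\\-2&4\end{pmatrix}\right]. \tag{5}
$$

The entries of $F$ add up to the second derivative of $\pi_{A_1}e^{tQ_{11}}\mathbf 1$. Hence the system is regular and satisfies (i). The amplitude of mode $l$ in $F_{jk}$ is $\pi_j\Lambda_{jl}\Lambda_{lk}$. If this mode has rate $\lambda_l$, the $j$th row and column sums of its amplitude matrix are $\lambda_l\pi_j\Lambda_{jl}$ and $\lambda_l\alpha_l\Lambda_{lj}$. Symmetry of $F$ therefore gives (ii), and the system passes.

However, $F_{56}(0)=20\pi_5$, $c=25\pi_5$, and $F'_{56}(0)+30F_{56}(0)=0$. Condition (iii) is violated, so there is no six-state twin.

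Condition (iv) needs no knowledge of $N$. In Appendix E we use it to prove the following.

**Theorem 2.** *There is an integer $d_0$ such that, for every shape with $d_1\ge d_0$ other than $(N-1,1)$, some passing system with all rates positive has no equilibrium twin of any size.*

*Conclusions and discussion* — We have found all partitions for which the Wu–Jia conditions characterize the records of equilibrium systems with a given number of microstates. For these partitions, the criterion cannot be improved. Outside them, the nonnegativity of the hidden rates imposes further observable constraints, such as (iii) and (iv).

Two questions remain. Our constant $d_0$ is large, so the classification for twins of unlimited size is open for the shapes between Theorems 1 and 2. We have also left the transition diagram of the twin free, and prescribing it may allow stronger tests.

## End matter

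*Appendix A: Reduction to symmetric matrices* — Write $\mathbb R^N=V_1\oplus\dots\oplus V_n$ with $\dim V_i=d_i$, and let $P_i$ be the projection onto $V_i$. A matrix is *Metzler* if its off-diagonal entries are nonnegative. Call a real symmetric matrix $L$ *Markovian* if $R^{-1}LR$ is Metzler for some real invertible block-diagonal $R$. Call it *balanced* if $R$ can be chosen orthogonal. The matrix (2) of a passing system is Markovian, with $R=D^{1/2}\Phi$.

**Lemma 1.** *A passing system has an $N$-state twin if and only if its matrix (2) is balanced.*

*Proof.* The largest eigenvalue of $L$ is $0$. It is simple, with unit eigenvector $a=D^{1/2}\mathbf 1>0$. Each $L_{ii}$ is diagonal with distinct entries. Hence:

(∗) No proper subspace containing $a$ is invariant under $L$ and all $P_i$.

Suppose $M=U^TLU$ is Metzler, with $U$ orthogonal and block-diagonal. By the Perron–Frobenius theorem, we may choose the sign of $U$ so that $w=U^Ta\ge0$. Since $Mw=0$, the coordinate subspace on the support of $w$ is invariant under $M$. Thus $w>0$ by (∗).

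With $W=\operatorname{diag}(w)$, the matrix $Q'=W^{-1}MW$ is a generator in detailed balance with $\pi'_x=w_x^2$. It is irreducible because $0$ is simple. The matrix $\Phi'=D^{-1/2}UW$ fixes $\mathbf 1$ and transforms $(\pi',Q')$ into $(\alpha,\Lambda)$. So $Q'$ is a twin.

Conversely, let $(\pi',Q',\Phi')$ belong to an $N$-state twin. Put $w_x=\sqrt{\pi'_x}$, $W=\operatorname{diag}(w)$, $M=WQ'W^{-1}$, and $U=D^{1/2}\Phi'W^{-1}$. Then $M$ is symmetric and Metzler, and $UMU^{-1}=L$. The rows of the $i$th block of $U$ are eigenvectors of $M_{ii}$ for distinct eigenvalues, so $UU^T$ is diagonal. Since $Uw=a$ and $U^Ta=w$, we get $UU^T=I$. ∎

**Lemma 2.** *Every Markovian $L$ is a limit of matrices of the form (2) belonging to passing systems with all rates positive, up to adding multiples of $I$ and orthogonal changes of basis within the blocks.*

*Proof.* A minimizer of $|Rx|^2$ on the probability simplex satisfies $R^TRx>0$. Perturbing it, we obtain $u=Rx$ with
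$$
R^{-1}u>0,\qquad R^Tu>0. \tag{6}
$$
Adding $\epsilon uu^T$ to $L$ makes all off-diagonal entries of $R^{-1}LR$ positive. After a further small perturbation, each $L_{ii}$ has simple spectrum. Let $\theta$ be the largest eigenvalue of $L$, and let $a$ be its unit eigenvector with $R^{-1}a>0$.

Choose a unit vector $b$ near $a$ that is orthogonal to no eigenvector of any $L_{ii}$. Put $b_i=P_ib$, and write $P_i(\theta I-L)b=\epsilon_ib_i+z_i$ with $z_i\perp b_i$. With indices modulo $n$, set
$$
L'=L-\theta I+\sum_i\left[\epsilon_iP_i+\frac{z_ib_{i+1}^T+b_{i+1}z_i^T}{|b_{i+1}|^2}\right].
$$
Then $L'b=0$, the eigenvectors of the diagonal blocks are unchanged, and $L'\to L-\theta I$ as $b\to a$.

Rescale the columns of $R$ by positive factors so that $R\mathbf 1=b$. Then $Q=R^{-1}L'R$ is a generator with positive rates and $\pi=b^TR$. Use an orthonormal eigenbasis of the diagonal blocks in which $b>0$. In this basis, $\Phi=\operatorname{diag}(b)^{-1}R$ and $D=\operatorname{diag}(b)^2$. Hence $Q$ passes, and its matrix (2) is $L'$. ∎

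Balanced matrices form a closed set, because the orthogonal group is compact. By Lemmas 1 and 2, the criterion is therefore complete for a shape exactly when every Markovian matrix of that shape is balanced. When it is incomplete, there is a counterexample with all rates positive.

**Lemma 3.** *Incompleteness persists when a cluster is enlarged or a new cluster is added.*

*Proof.* Let $L$ be the matrix (2) of a counterexample. Add one dimension, spanned by a unit vector $e$, and consider the Markovian matrix $L\oplus0$. If $e$ forms a new block, this matrix is clearly not balanced.

Suppose that $e$ joins block $i$, and that $L\oplus0$ is Metzler in an orthonormal basis adapted to the blocks. Its top eigenspace $\operatorname{span}(a,e)$ is then spanned by the unit Perron vectors $w,w'$ of two irreducible components. Their supports are disjoint, so for $j\ne i$,
$$
0=w\cdot P_jw'=(w\cdot a)(w'\cdot a)|P_ja|^2 .
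$$
We may thus assume $w=\pm a$ and $w'=\pm e$. The basis vectors in the component of $w$ span a subspace of $e^\perp$ that contains $a$ and is invariant under $L$ and all $P_j$. By (∗), it equals $e^\perp$. Then $L$ is balanced, a contradiction. ∎

*Appendix B: Construction of equilibrium twins* — A cone is *simplicial* if it is generated by a basis. It is an *orthant* (in the plane, a *quadrant*) if that basis is orthogonal. Let $K^*$ denote the dual cone, and call $K$ *acute* if $K\subset K^*$. An operator $S$ is *Metzler on* a simplicial cone $K$ if its matrix in the generating basis is Metzler. Equivalently, $e^{tS}K\subset K$ for $t\ge0$.

A family of cones $K_i\subset V_i$ is *invariant* if $e^{tL_{ii}}K_i\subset K_i$ for $t\ge0$ and $L_{ij}K_j\subset K_i$ for $i\ne j$. Thus $L$ is Markovian exactly when it has an invariant family of simplicial cones. It is balanced exactly when it has an invariant family of orthants.

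Let $(K_i)$ be an invariant simplicial family. Since $L$ is symmetric, $(K_i^*)$ is also invariant, and so is the family
$$
C_i=K_i\cap K_i^*.
$$
Each $C_i$ is acute, and it has nonempty interior by Eq. (6). We use the following fact.

(∗∗) Let $S$ be a symmetric operator on a plane, and let $e^{tS}$, $t\ge0$, preserve a closed cone $C$ with nonempty interior. Then $S$ is Metzler on every quadrant containing $C$.

Indeed, letting $t\to\infty$ shows that $C$ contains a top eigenvector $\nu$ of $S$. In the plane, $S$ is a multiple of $I$ plus a nonnegative multiple of $\nu\nu^T$.

In case (a), take an orthonormal eigenbasis of $L_{11}$, with signs chosen so that the column $L_{12}$ is nonnegative.

In cases (b) and (c), we construct orthants $O_i\supset C_i$, with $O_j=C_j$ when $d_j=1$. For such a block $j$ we have $L_{ij}O_j\subset C_i\subset O_i$. By symmetry of $L$, all couplings to one-dimensional blocks are then nonnegative.

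In case (b), choose orthonormal coordinates in each plane $V_i$ so that $C_i=\{(x,y):|y|\le s_ix\}$, where $0<s_i\le1$. Set $O_i=\{(x,y):|y|\le x\}$. By (∗∗), $L_{ii}$ is Metzler on $O_i$.

For two planes $V_i\ne V_j$, put $s=s_i$, $t=s_j$, and $\phi(p,q)=(1,p)L_{ij}(1,q)^T$. Invariance gives $\phi(\pm1/s,\pm t)\ge0$ and $\phi(\pm s,\pm1/t)\ge0$ for all choices of signs. Checking on the functions $1,p,q,pq$ proves the identity
$$
\phi(1,1)=\frac12\sum_{\sigma=\pm1}\left(\frac1{s+t}+\frac{\sigma}{1+st}\right)\big[s\,\phi(\sigma/s,\sigma t)+t\,\phi(\sigma s,\sigma/t)\big].
$$
The weights are nonnegative because $s+t\le1+st$. Hence $\phi(1,1)\ge0$. Reflecting $p$ or $q$ gives $\phi(\pm1,\pm1)\ge0$, which means $L_{ij}O_j\subset O_i$.

Case (c) rests on the following lemma, proved in Appendix C.

**Lemma 4.** *If two symmetric operators $S,S'$ on $\mathbb R^3$ are Metzler on a simplicial cone $K$, then both are Metzler on some orthant containing $K\cap K^*$.*

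Apply it to $K_1$, $S=L_{11}$, and $S'=L_{12}L_{21}$, and call the orthant $O_1$. If $d_2=1$, we are done. If $d_2=2$, note that $S'$ is positive semidefinite, so it maps $O_1$ into itself. Hence $L_{21}O_1$ is acute. Since $L_{12}C_2\subset C_1\subset O_1$, the cone $C_2+L_{21}O_1$ is also acute. Any quadrant $O_2$ containing it completes an invariant family, by (∗∗).

*Appendix C: Two operators in three dimensions* — We prove Lemma 4. Let $v_1,v_2,v_3$ be the unit generators of $K$, with dual basis $f_1,f_2,f_3$. Put
$$
G_{ij}=v_i\cdot v_j,\qquad H_{ij}=f_i\cdot f_j,\qquad S_{ij}=f_i\cdot Sv_j .
$$
Thus $S_{ij}\ge0$ for $i\ne j$. From $H=G^{-1}$ we get, for $\{i,j\}=\{1,2\}$,
$$
H_{i3}=\frac{G_{12}G_{j3}-G_{i3}}{\det G}=-H_{i1}G_{13}-H_{i2}G_{23}. \tag{7}
$$
We relabel the generators freely.

*Step 1: orthants built on a face.* Suppose $H_{13},H_{23}\le0$. Let $P$ be the orthogonal projection onto the plane $f_3^\perp$. Let $J$ be the cone generated by $v_1,v_2$, and let $J^*$ be its dual in that plane.

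Projecting $f_3=\sum_jH_{j3}v_j$ shows that $Pv_3\in J$. Hence the restriction of $PSP$ to the plane is Metzler on $J$, and by symmetry on $J^*$. The vector $g=PSf_3$ satisfies $g\cdot v_j=S_{3j}\ge0$ for $j=1,2$, so $g\in J^*$. By (∗∗):

(†) If a quadrant $O'$ contains $g$ and one of $J,J^*$, then $S$ is Metzler on the orthant $O'+\mathbb R_+f_3$.

If in addition $G_{12}\le0$, then $J^*$ is acute. Any quadrant $O'\supset J^*$ then serves for both $S$ and $S'$. The resulting orthant contains every $x\in K\cap K^*$, because $f_3\cdot x\ge0$ and $Px\in J^*$. So the lemma holds whenever
$$
G_{12}\le0,\qquad H_{13}\le0,\qquad H_{23}\le0. \tag{8}
$$

*Step 2: reduction to a maximal acute cone.* If $G_{12}\le0$ and $G_{13},G_{23}\ge0$, then Eq. (7) gives (8). If $G_{13},G_{23}<0$, there are two possibilities. When $H_{12}\le0$, condition (8) holds for $K^*$. When $H_{12}>0$, Eq. (7) shows that $K^*$ is acute. The lemma is symmetric in $K$ and $K^*$, so we may assume that $K$ is acute. We must then find an orthant containing $K$.

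Consider all acute simplicial cones that contain $K$ and on which $S,S'$ are Metzler. Their triples of unit generators form a compact set. Indeed, acuteness bounds the coefficients of each $x\in K$ by $|x|$. A limiting triple therefore generates a cone containing $K$, and is still a basis.

Replace $K$ by such a cone of largest solid angle. If some $G_{ij}=0$, then (8) applies. Otherwise all $G_{ij}>0$, and small enlargements of $K$ remain acute.

We enlarge $K$ by replacing $v_3$ with $v_3-y_1v_1-y_2v_2$, where $y_1,y_2>0$. This replaces $f_i$ by $f_i+y_if_3$ for $i=1,2$. The off-diagonal entries in the first two columns stay nonnegative. Those in the third column become
$$
\tilde S_{i3}=S_{i3}+y_iS_{33}-\sum_{j=1}^2(S_{ij}+y_iS_{3j})y_j,\qquad i=1,2. \tag{9}
$$
By maximality, no small $y$ makes these entries nonnegative for both operators.

Suppose $H_{12}>0$. Then $H_{13},H_{23}<0$ by Eq. (7), and we take $y_j=-\epsilon H_{j3}$. Symmetry of $S$ gives $\sum_kS_{ik}H_{k3}=\sum_kS_{3k}H_{ki}$. Hence
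$$
\tilde S_{i3}=(1-\epsilon H_{33})S_{i3}+\epsilon\sum_{j=1}^2S_{3j}(H_{ji}-\epsilon H_{i3}H_{j3})\ge0
$$
for small $\epsilon>0$, and likewise for $S'$. This contradicts maximality. Therefore $H_{ij}\le0$ for all $i\ne j$, and (†) is available on every face.

*Step 3: creating zeros.* The operator $v_kv_k^T$ maps every acute cone containing $K$ into itself. Subtracting $\tau v_kv_k^T$ from $S$ changes only row $k$, lowering $S_{kj}$ by $\tau G_{kj}$. Do this with $\tau=\min_{j\ne k}S_{kj}/G_{kj}$ for each $k$, and treat $S'$ in the same way.

Any acute simplicial cone containing $K$ that serves for the new operators also serves for the old ones. So $K$ is still maximal, and we may assume that every row of both matrices has an off-diagonal zero.

Suppose the two matrices have a common zero, say $S_{31}=S'_{31}=0$. Let $O'$ be the quadrant in $f_3^\perp$ that has $v_1$ as an edge and contains $v_2$. For either operator, $g$ lies along the other edge. By (†), both operators are Metzler on $O'+\mathbb R_+f_3$. This orthant contains $K$, because $Pv_3\in J$.

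*Step 4: a common zero exists.* Otherwise, $S$ has exactly one positive off-diagonal entry in each row, and $S'$ is positive in the other three positions. There are two cases.

First suppose that each column of $S$ contains one of its positive entries. We may take these to be $S_{12},S_{23},S_{31}$. For cyclic $(i,j,k)$, the identity $v_i\cdot Sv_j=v_j\cdot Sv_i$ reads
$$
G_{ij}(S_{jj}-S_{ii})=G_{jk}S_{ki}-S_{ij}.
$$
Divide by $G_{ij}$ and sum over the three cyclic triples. By Eq. (7), this gives
$$
\sum_{\rm cyc}\frac{S_{ij}H_{jk}}{G_{ij}G_{jk}}=0 .
$$
Every term is nonpositive, so $H$ is diagonal. This contradicts $G_{ij}>0$.

In the remaining case we may assume $S_{13}=S_{23}=0$. Then $S_{12},S_{21},S'_{13},S'_{23}>0$. Let $z>0$ be the Perron vector of $(S_{ij})_{i,j\le2}$, with eigenvalue $\rho$, and let $u=z_1v_1+z_2v_2$. We have
$$
Sv_3=S_{33}v_3,\qquad Su=\rho u+\kappa v_3,\qquad \kappa=S_{31}z_1+S_{32}z_2>0 .
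$$
Symmetry gives $(S_{33}-\rho)\,u\cdot v_3=\kappa$, so $S_{33}>\rho$. For $y=\epsilon z$ with small $\epsilon>0$, Eq. (9) yields $\tilde S_{i3}=\epsilon z_i(S_{33}-\rho-\epsilon\kappa)>0$. The entries $\tilde S'_{i3}$ stay positive by continuity. This contradicts maximality and proves Lemma 4. ∎

*Appendix D: The four minimal counterexamples* — A shape outside (a)–(c) has either $d_1\ge4$ and $N-d_1\ge2$, or $d_1=d_2=3$, or $(d_1,d_2,d_3)=(3,2,2)$. By Lemma 3, it suffices to treat the shapes (3). The system (4) settles $(4,1,1)$.

For $(4,2)$, merge the states 5 and 6 of that system into one cluster. Its matrix $L$ remains Markovian, and Eqs. (4) and (5) give
$$
L_{22}=\operatorname{diag}(-3,-8),\qquad L_{21}(L_{11}+30I)L_{12}=\operatorname{diag}(216,864).
$$
Suppose that $O_1,O_2$ are invariant orthants. The operator $L_{11}+30I$ is positive semidefinite, so it preserves $O_1$. Both displayed matrices are therefore Metzler on $O_2$. Hence $O_2$ contains their top eigenvectors $e_5$ and $e_6$, up to sign. Being orthogonal, these vectors are its edges. Then $L$ is balanced for the shape $(4,1,1)$, a contradiction.

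The other two shapes are incomplete because Lemma 4 fails for three operators. For small $\psi>0$, let
$$
S^+=\begin{pmatrix}100&1&4\\1&0&-4\psi^2\\4&-4\psi^2&1-13\psi\end{pmatrix},\qquad P=\operatorname{diag}(1,1,0).
$$
Let $S^-$ be obtained from $S^+$ by exchanging the first two coordinates. Let $K$ be generated by
$$
v_1=(1,\psi^2,0),\qquad v_2=(\psi^2,1,0),\qquad v_3=(\psi,\psi,1).
$$

All three operators are Metzler on $K$. In this basis, the entries $(1,2),(2,1),(1,3),(3,1)$ of $S^+$ tend to $1,1,4,4$ as $\psi\to0$, and the entry $(3,2)$ is zero. The entry $(2,3)$ is a positive multiple of
$$
(-\psi^2,1,\psi^3-\psi)\cdot S^+v_3=\psi^2+O(\psi^3).
$$
The claim for $S^-$ follows by symmetry. For $P$, note that $Pv_3$ is a positive multiple of $v_1+v_2$.

We show that they are not all Metzler on any orthant. Suppose that $o_1,o_2,o_3$ are the unit edges of such an orthant. Since $P$ is Metzler, their third coordinates have pairwise nonpositive products, so one of them vanishes. After relabeling,
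$$
o_1\perp e_3,\qquad o_2=u\cos\beta-e_3\sin\beta,\qquad o_3=u\sin\beta+e_3\cos\beta,
$$
where $0\le\beta\le\pi/2$ and $u$ is a unit vector orthogonal to $o_1$ and $e_3$. We are free to exchange the first two coordinates and to negate the orthant. So we may assume
$$
o_1=(\cos\theta,-\sin\theta,0),\qquad u=(\sin\theta,\cos\theta,0),\qquad\cos\theta\ge0 .
$$

The vector $u$ is a nonnegative combination of $o_2,o_3$, so $o_1\cdot S^\pm u\ge0$. This forces $\cos\theta>0$ and $100|r|\le1-r^2$, where $r=\tan\theta$. The condition $o_1\cdot S^+o_2\ge0$ excludes $\beta=\pi/2$. With $\tau=\tan\beta\cos\theta\ge0$, the edges are therefore positive multiples of
$$
(1,-r,0),\qquad(r,1,-\tau(1+r^2)),\qquad(\tau r,\tau,1).
$$
Nonnegativity of $o_1\cdot S^+o_2$, $o_1\cdot S^-o_3$, and $o_2\cdot S^+o_3$ gives, respectively,
$$
4\tau(1+r^2)(1+r\psi^2)\le1+100r-r^2, \tag{10}
$$
$$
4(r+\psi^2)\le\tau(1-100r-r^2), \tag{11}
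$$
$$
4(r-\psi^2)\,[1-\tau^2(1+r^2)]\ge\tau\,[(1-13\psi)(1+r^2)-100r^2-2r]. \tag{12}
$$

Take $\psi\le1/130$. Since $|r|\le0.01$, Eq. (10) gives $\tau\le0.51$. The bracket on the right of Eq. (12) is at least $1-13\psi-3|r|\ge0.87$. It follows that $r\ge\psi^2$ and
$$
4(r-\psi^2)\ge\tau(1-13\psi-3r).
$$
In particular $r\ge\tau/5$. Subtracting the last display from Eq. (11) yields
$$
8\psi^2\le\tau(13\psi-97r)\le13\psi\tau-19\tau^2 .
$$
This is impossible, since $13^2<4\cdot8\cdot19$.

For the shape $(3,3)$, take $L_{11}=S^+$, $L_{22}=S^-$, and $L_{12}=T=\operatorname{diag}(1,1,s)$ with $0<s<1$. Since $T=sI+(1-s)P$, the family $(K,K)$ is invariant. Suppose that invariant orthants $O_1,O_2$ exist for every $s$. Then $P=\lim_kT^{2k}$ preserves $O_1$. Let $s\to1$ along a sequence on which both orthants converge. The inclusions $TO_1\subset O_2$ and $TO_2\subset O_1$ show that the limits coincide. On this limit $S^+$, $S^-$, and $P$ are all Metzler, a contradiction.

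For the shape $(3,2,2)$, let $\mu$ be the smallest eigenvalue of $S^-$. At $\psi=0$, this matrix is irreducible and tridiagonal, has nonnegative diagonal, and has a negative principal minor. Thus, for small $\psi$, the eigenvalue $\mu$ is simple and $S^--\mu I$ preserves $K$. Factor
$$
S^--\mu I=T_2T_2^T,\qquad P=T_3T_3^T,
$$
with $3\times2$ matrices of rank two. Take $L_{11}=S^+$ and $L_{1j}=L_{j1}^T=T_j$ for $j=2,3$, with all other blocks zero.

The planar cone $T_j^TK$ is finitely generated and has nonempty interior. It is pointed because $T_j$ maps it injectively into $K$. Hence $(K,T_2^TK,T_3^TK)$ is an invariant simplicial family. An invariant family of orthants would make $S^+$, $S^-$, and $P$ Metzler on $O_1$, which is impossible. This completes the proof of Theorem 1. ∎

*Appendix E: Twins of arbitrary size* — We prove Theorem 2. Fix an integer $\ell\ge2$. Let $A_1$ consist of two copies of $\{0,\dots,\ell\}$, and associate one outer state, I or II, with each copy. Define a Metzler matrix whose only nonzero entries are the following.

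- Within each copy, the entry $(k,k-1)$ is $k$ and the entry $(k,k)$ is $-k-1$.
- The entry from an outer state to state $\ell$ of its own copy is $1$.
- The entry from state $k$ to its own outer state is $9(1+1/\ell)^k$. The entry to the other outer state is $(1-2k/\ell)^2$.
- Both outer states have diagonal entry $-\kappa$, chosen below.

Each copy is a pure death process killed at unit rate. Started from $\ell$, its distribution at time $t$ is $y$ times the binomial law with parameters $\ell$ and $y=e^{-t}$. The $2\times2$ matrix of passages through $A_1$ is therefore
$$
y\begin{pmatrix}p_1&p_2\\p_2&p_1\end{pmatrix},\qquad p_1=9\Big(1+\frac y\ell\Big)^{\ell},\qquad p_2=1-4\Big(1-\frac1\ell\Big)y(1-y). \tag{13}
$$
Set $\kappa=\int_0^1(p_1+p_2)\,dy$. The Metzler matrix then has a positive null vector equal to $1$ at both outer states. Conjugating by the corresponding diagonal matrix gives an irreducible generator $Q$. By symmetry between the copies, its passage flux $F$ is a positive multiple of (13).

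This generator is block-similar to a symmetric matrix $L$. Indeed, each eigenvalue $-k-1$ of $Q_{11}$ has a two-dimensional eigenspace. Let $X_k$ and $Y_k$ be the $2\times2$ matrices of entry into and exit from that eigenspace. Their product $X_kY_k$ is the coefficient of $y^{k+1}$ in (13). It is positive definite, because for $0\le k\le\ell$ the coefficient of $y^k$ in $p_1$ exceeds the modulus of that in $p_2$. A change of basis in the eigenspace turns both $X_k$ and $Y_k$ into $(X_kY_k)^{1/2}$.

Condition (iv) is homogeneous in $F$, so we may test it on (13). The off-diagonal entry equals $1$ at $t=0$. The diagonal entries and their derivatives at $t=0$ are bounded uniformly in $\ell$. Hence (iv) demands a positive lower bound at $t=\ln2$ that does not depend on $\ell$. The actual value is $1/(2\ell)$. Fix $\ell$ so large that (iv) fails, and put $d_0=2\ell+2$.

For two clusters, multiply the rates out of II by a large number $\Gamma$ and merge I and II into $A_2$. The generator is still block-similar to a symmetric matrix. The fluxes through $A_1$ change only by a common factor. With $\varphi_1(x)=e^{\kappa+x}$ and $\varphi_2(x)=-x/(\Gamma\kappa)$, define
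$$
\tilde F_{jk}(t)=\pi_{A_2}\varphi_j(Q_{22})Q_{21}e^{tQ_{11}}Q_{12}\varphi_k(Q_{22})\mathbf 1,\qquad j,k=1,2 .
$$
These functions are determined by the two-jump densities (1). In every system, $\varphi_k(Q_{22})\mathbf 1\ge0$. So the proof of (iv) applies to $\tilde F$ in any equilibrium system, with $b_k=WQ_{12}\varphi_k(Q_{22})\mathbf 1$.

In our example $Q_{22}=\operatorname{diag}(-\kappa,-\Gamma\kappa)$. As $\Gamma\to\infty$, the matrices $\varphi_1(Q_{22})$ and $\varphi_2(Q_{22})$ tend to the two coordinate projections. Thus $\tilde F$ violates (iv) for large $\Gamma$.

Finally, take any shape with $d_1\ge d_0$ other than $(N-1,1)$. It is obtained by enlarging $(d_0,1,1)$ or $(d_0,2)$. Extend the corresponding symmetric matrix to the Markovian matrix $L\oplus(-I)$. Its top eigenvalue remains simple, with unit eigenvector $a$. For a generator block-similar to $L$,
$$
F_{jk}(t)=(P_ja)\cdot L_{j1}e^{tL_{11}}L_{1k}(P_ka),
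$$
and an analogous formula holds for $\tilde F$. These expressions and their time derivatives are unchanged by the extension and continuous under small perturbations of it. Lemma 2 therefore gives a passing system of the required shape, with all rates positive, that still violates (iv). It has no equilibrium twin of any size. ∎
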